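\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp limits on missing nodes in generalizing\\ bandlimited functions from lattice samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuman, Wang and Xie derive a graph neural network for bandlimited functions from a regularized sampling theorem on a lattice, and remark that oversampling allows some nodes to be missing. We determine how far this can be pushed when the missing nodes are placed in the worst way. For functions with spectrum in $[-\delta,\delta]^d$, $\delta<\pi$, let $\kappa_d(k)$ be the largest noise amplification caused by deleting $k$ nodes of $\Z^d$. In dimension one, $\kappa_1(k)$ equals $\cot^k((\pi-\delta)/4)$ up to a power of $k$, which gives the sharp base in Tur\'an's lemma for an arc. In high dimensions there is a sharp threshold at $k=e^{\cH d}$, where $\cH$ is the least Shannon entropy of the energy distribution of a bandlimited sequence, and we find the exact exponent above it. For $\delta\le\pi/2$ and every $d$, we prove $\log\kappa_d(k)\asymp\delta d k^{1/d}$ with absolute constants once $k\ge(12\pi/\delta)^d$. As a result, the sampling theorem with a window of $(2M+1)^d$ nodes, $M\ge d$, stably survives the loss of any $(cM/d)^d$ nodes, but in general not of $(CM/d)^d$ nodes.
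\end{abstract}

\section{Introduction}\label{sec:intro}

In a node-level task, a Graph Neural Network (GNN) predicts a signal from its values at the labeled nodes. Neuman, Wang and Xie \cite{NWX} studied this task for functions with spectrum in $[-\sigma,\sigma]^d$, labeled on a lattice $h\Z^d$. Their network rests on a regularized sampling theorem \cite[Theorem~3.1]{NWX}. If $\sigma h<\pi/2$, then a filter that reads the nearest $(2M+1)^d$ labels recovers the function with relative $L^2$ error $O_d(e^{-M/4})$. In \cite[\S3.1]{NWX} they add that, because the lattice is finer than the Nyquist rate requires, the results extend to lattices with missing nodes. They do not say how many nodes may be missing, or at what cost.

In this paper we answer these questions in the worst case. Any finite set of lost samples is determined by the others, so the obstruction is stability. The relevant quantity is the largest factor $\kappa_d(k)$ by which the loss of $k$ nodes amplifies errors in the remaining labels. Apart from $d$ and $k$ it depends only on $\delta=\sigma h$, and it limits every reconstruction method, whatever its architecture.

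Localized sampling on the complete lattice has been refined considerably, see \cite{KPT,HZ}, and random sampling sets are treated in \cite{BG}. The recovery of lost samples and its ill-conditioning are classical topics \cite{Marks,Ferreira,BDP}. The uncertainty principle of Donoho and Stark \cite{DS} gives stability for $k<(\pi/\delta)^d$. In dimension one, Slepian \cite{Slepian} found the asymptotics for $k$ \emph{consecutive} nodes. For arbitrary nodes, Nazarov's form of Tur\'an's lemma \cite{Nazarov} gives $\log\kappa_1(k)\lesssim\delta k$ when $\delta\le\pi/2$, without the sharp constant. The same quantity governs super-resolution on a grid. There Demanet and Nguyen \cite{DN} treat the limit $\delta\to\pi$ with $k$ fixed, and Batenkov and Goldman \cite{BaGo} give related bounds that are single-exponential in $k$. Tikhonov and Yuditskii \cite{TY} solved a companion problem, in which the frequencies are consecutive and the subset of the circle is arbitrary.

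In several variables, the closest result that we know is Jaming's uncertainty principle on $\R^d$ \cite{Jaming}. For a fixed spectrum it bounds the cost of removing a set $S$ by $C\exp(C|S|^{1/d})$, with $C$ depending on $d$. The power $k^{1/d}$ is therefore expected. To our knowledge, the sharp base in dimension one, the dependence on $d$, and the threshold in high dimensions have not been determined. A threshold of a similar kind for the Hamming cube is due to Polyanskiy and Samorodnitsky \cite{PS}.

Our contributions are the following.
\begin{itemize}
\item In dimension one, we show that consecutive nodes are the worst up to a polynomial factor, for every bandwidth.
\item In every dimension, we determine $\log\kappa_d(k)$ up to absolute constants. In high dimensions, cubical and spherical holes are far from the worst.
\item As $d\to\infty$, we locate the threshold for the number of missing nodes and find the exact exponent beyond it.
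\item We deduce how many nodes the sampling theorem of \cite{NWX} can lose.
\end{itemize}

Notation is fixed in \S\ref{sec:prelim}. The results are stated in \S\ref{sec:results}, with consequences in \S\ref{sec:ram} and an outline of the arguments in \S\ref{sec:outline}. The proofs occupy \S\ref{sec:pf1}--\S\ref{sec:pf4}, and \S\ref{sec:disc} lists what remains open. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. A subscript lists the parameters on which $C$ may depend. We put $t_+=\max\{t,0\}$, $\log^+t=(\log t)_+$ and $\sinc(x)=\sin(\pi x)/(\pi x)$. The indicator of $S$ is $\chi_S$. For $S\subset\Z^d$ we let $S^c=\Z^d\setminus S$ and $\|f\|_S^2=\sum_{\vec n\in S}|f(\vec n)|^2$.

\paragraph{Rearrangements.} A nonnegative function on $\R$ is \emph{symmetric decreasing} if it is even and nonincreasing on $[0,\infty)$. Convolution preserves this property. Let $u^\#$ denote the symmetric decreasing rearrangement of $u$. Riesz's inequality \cite[Theorem~3.7]{LL} states that, for nonnegative integrable $u,v,J$,
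\begin{equation}\label{riesz}
\int u\cdot(J*v)\le\int u^\#\cdot(J^\#*v^\#).
\end{equation}

\paragraph{Entropies.} For probability vectors $P,Q$ on a countable set and $0<\alpha\ne1$, let
\[
H_\alpha(P)=\frac{\log\sum P^\alpha}{1-\alpha},\qquad H_1(P)=\sum P\log\frac1P,\qquad D(Q\|P)=\sum Q\log\frac QP .
\]
The entropy $H_\alpha(P)$ is nonincreasing in $\alpha$. It tends to $H_1(P)$ as $\alpha\downarrow1$, and also as $\alpha\uparrow1$ if it is finite for some $\alpha<1$. We use the joint convexity of $D$, its chain rule and the data processing inequality \cite{CK}.

\subsection{Bandlimited functions}

We rescale the lattice to $\Z^d$, so that the bandwidth becomes $\delta=\sigma h\in(0,\pi)$. Let $B^2_{\delta,d}$ be the space of $f\in L^2(\R^d)$ whose Fourier transform $\hat f(\vec w)=\int f(\vec x)e^{-i\vec w\cdot\vec x}d\vec x$ is supported in $[-\delta,\delta]^d$, and let $B^2_\delta=B^2_{\delta,1}$. Fixing some of the variables of such an $f$ gives a function of the same kind in the others. The sampling theorem gives $\|f\|_2=\|f\|_{\Z^d}$, also for $\delta=\pi$. For $d=1$ and $z=x+iy\in\C$,
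\begin{equation}\label{basic}
f(z)=\sum_{n\in\Z}f(n)\sinc(z-n),\qquad |f(z)|\le\sqrt{\delta/\pi}\;e^{\delta|y|}\|f\|_2 .
\end{equation}
The inequality in \eqref{basic} holds for every bandwidth $\delta>0$.

\subsection{Missing nodes}

For a finite set $T\subset\Z^d$ of missing nodes, define
\[
\kappa(T):=\sup_{0\ne f\in B^2_{\delta,d}}\frac{\|f\|_2}{\|f\|_{T^c}},\qquad\kappa_d(k):=\sup_{|T|\le k}\kappa(T).
\]
Taking real and imaginary parts shows that real-valued $f$ give the same supremum. Suppose the labels on $T^c$ carry an error of $\ell^2$ norm at most $\nu$. Then least squares recovers $f$ within $\kappa(T)\nu$. No method does better in the worst case, because $f$ and $-f$ are both consistent with zero labels when $\|f\|_{T^c}\le\nu$.

Let $\Pi$ be the orthogonal projection of $\ell^2(\Z^d)$ onto the sample sequences of $B^2_{\delta,d}$. Since $\|\chi_T\Pi\|=\|\Pi\chi_T\|$,
\begin{equation}\label{dual}
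\kappa(T)^{-2}=1-\|\chi_T\Pi\|^2=\min_p\frac{\int_{[-\pi,\pi]^d\setminus[-\delta,\delta]^d}|p|^2}{\int_{[-\pi,\pi]^d}|p|^2},
\end{equation}
where $p$ runs over the nonzero trigonometric polynomials with frequencies in $T$. In particular, $\kappa(T)$ is finite. The Donoho--Stark bound is the Hilbert--Schmidt estimate $\|\chi_T\Pi\|^2\le|T|(\delta/\pi)^d$.

\section{Main results}\label{sec:results}

We begin in dimension one. Put
\[
\gamma=\gamma(\delta):=\log\cot\frac{\pi-\delta}{4},\qquad\text{so that}\qquad\cosh\gamma=\frac1{\cos(\delta/2)}.
\]

\begin{theorem}[Sharp rate in dimension one]\label{thm:one}
For $0<\delta<\pi$ and $k\ge1$,
\[
k^{-1/2}e^{\gamma k}\lesssim_\delta\kappa(\{1,\dots,k\})\le\kappa_1(k)\lesssim_\delta k^{3/2}e^{\gamma k}.
\]
\end{theorem}

The first inequality is classical. The new part is the last one, which holds for every placement of the $k$ nodes.

\begin{theorem}[Bounds in every dimension]\label{thm:all}
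Let $0<\delta<\pi$, $d,k\ge1$ and $\lambda:=\delta k^{1/d}/\pi$. Then
\begin{equation}\label{allupper}
\kappa_d(k)\le\kappa_1(\lfloor k^{1/d}\rfloor)^d,
\end{equation}
and if $\lambda\ge12$,
\begin{equation}\label{alllower}
\log\kappa_d(k)\ge\frac d2\Big(\frac\lambda e-1-\log\lambda\Big)\ge\frac{d\lambda}{26}.
\end{equation}
If $\delta\le\pi/2$ and $\lambda\ge12$, then $\log\kappa_d(k)\asymp\delta\,d\,k^{1/d}$.
\end{theorem}

In high dimensions the answer is again exact, and it is given by a one-dimensional extremal problem. Let
\[
\cP:=\big\{(|f(n)|^2)_{n\in\Z}:f\in B^2_\delta,\ \|f\|_2=1\big\}
\]
be the set of energy distributions of bandlimited sequences, and define
\[
\cH(\alpha):=\inf_{P\in\cP}H_\alpha(P),\qquad\cH:=\cH(1),\qquad\cE(R):=\sup_{0<\alpha<1}\frac{1-\alpha}{2\alpha}\big(R-\cH(\alpha)\big).
\]

\begin{theorem}[Threshold and exponent in high dimensions]\label{thm:high}
Fix $0<\delta<\pi$ and $R>0$, and let $k_d=\lfloor e^{Rd}\rfloor$.
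\begin{itemize}
\item[(a)] If $R<\cH$, then $\kappa_d(k_d)\to1$ exponentially fast as $d\to\infty$.
\item[(b)] For every $R$, $\lim_{d\to\infty}d^{-1}\log\kappa_d(k_d)=\cE(R)$. This limit is positive exactly when $R>\cH$.
\item[(c)] If $\delta\le\pi/2$, then $\frac{3\sqrt3}{4}\cdot\frac\pi\delta\le e^{\cH}\le\sqrt{\frac{\pi e}2}\cdot\frac\pi\delta$.
\end{itemize}
\end{theorem}

Finally, we return to the sampling theorem of \cite{NWX}, keeping its window and its error rate. Call labels $y\in\ell^2(T^c)$ \emph{$M$-accurate} for $f$ if $\|y-f\|_{T^c}\le e^{-M/3}\|f\|_2$.

\begin{theorem}[Regularized sampling with missing nodes]\label{thm:filter}
There are absolute constants $c,C>0$ such that the following holds for all $\delta\le\pi/2$ and $d,M\ge1$.
\begin{itemize}
\item[(a)] If $1\le|T|\le(cM/d)^d$, there is a filter $\mathcal Ry(\vec x)=\sum_{\vec n\notin T}K(\vec x,\vec n)y_{\vec n}$, with $K(\vec x,\vec n)=0$ for $|\vec x-\vec n|_\infty>M$, such that
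\[
\|\mathcal Ry-f\|_2\le37\,d\,e^{-M/4}\|f\|_2
\]
whenever $y$ is $M$-accurate for $f\in B^2_{\delta,d}$.
\item[(b)] There is a set $T$ with $|T|\le(C(1+M/d)/\delta)^d$ and the following property. For every map $\mathcal R:\ell^2(T^c)\to L^2(\R^d)$, there are a nonzero $f\in B^2_{\delta,d}$ and $M$-accurate labels $y$ with $\|\mathcal Ry-f\|_2\ge\|f\|_2$.
\end{itemize}
\end{theorem}

\subsection{Ramifications of the main results}\label{sec:ram}

Take $1\le\delta<\pi/2$, which is within the hypothesis of \cite[Theorem~3.1]{NWX}, and let $M/d$ be large. By Theorem~\ref{thm:filter}, the number of nodes that may be lost is $(\Theta(M/d))^d$. This is a fraction $(\Theta(1/d))^d$ of one window. Part (b) assumes neither linearity nor locality, so it applies to networks of any size.

For fixed $d$, Theorems~\ref{thm:one} and \ref{thm:all} give
\begin{equation}\label{gap}
\frac{\delta}{2\pi e}\le\liminf_{k\to\infty}\frac{\log\kappa_d(k)}{d\,k^{1/d}}\le\limsup_{k\to\infty}\frac{\log\kappa_d(k)}{d\,k^{1/d}}\le\gamma(\delta).
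\end{equation}
For $\delta\le\pi/2$, convexity gives $\gamma(\delta)\le0.57\,\delta$, so the two ends differ by a factor below $10$ in every dimension.

The factor $d$ does not come from the obvious holes. If every line parallel to the first axis contains at most $m$ nodes of $T$, then $\kappa(T)\le\kappa_1(m)$. Hence, for $\delta\le\pi/2$, a large cube of $k$ nodes has $\log\kappa(T)\lesssim\delta k^{1/d}$, and a large ball has $\log\kappa(T)\lesssim\delta\sqrt d\,k^{1/d}$. The holes behind \eqref{alllower} are superlevel sets of a product of sinc functions. Also, by Theorem~\ref{thm:high}(c), the true threshold exceeds the Donoho--Stark threshold by a factor between $1.29^d$ and $2.07^d$.

By \eqref{dual}, Theorem~\ref{thm:one} can be restated as a sharp form of Tur\'an's lemma. If $p$ is a trigonometric polynomial with $k$ terms and arbitrary integer frequencies, and $\Gamma$ is an arc of length $2\eta<2\pi$, then
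\[
\|p\|_{L^2[-\pi,\pi]}\lesssim_\eta k^{3/2}\cot^k(\eta/4)\,\|p\|_{L^2(\Gamma)},
\]
and the base $\cot(\eta/4)$ cannot be lowered.

\subsection{Proof outline}\label{sec:outline}

The idea behind Theorem~\ref{thm:one} is as follows. If $f$ is small on $T^c$, then $f(z)/\sin\pi z$ is close to a rational function with poles in $T$. It also decays like $e^{-(\pi-\delta)|y|}$. Together, these facts make the positive part of its logarithm a subsolution of an obstacle problem whose source is $T$. Symmetrization shows that the worst source is an interval, and for an interval the problem has an explicit solution. The comparison of concentrations that we use goes back to Baernstein \cite{Baernstein}; see \cite{VV} for nonlocal equations. The obstacle problem is of the kind introduced by Rakhmanov \cite{Rakhmanov} for polynomials of a discrete variable.

The upper bound in Theorem~\ref{thm:all} comes from slicing, and the lower bound from tensor powers. For Theorem~\ref{thm:high}, we view $|f|^2$ as the law of a random word of length $d$, and $T$ as a codebook. Then $\|f\|_{T^c}^2$ is a probability of error, and we adapt the change of measure that gives the error exponent in source coding \cite{Marton,CK}. Here the letters are dependent and the alphabet is infinite. A compactness lemma supplies the uniformity that this requires.

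\section{Proof of Theorem~\ref{thm:one}}\label{sec:pf1}

\subsection{The lower bound}

We use the Dolph--Chebyshev polynomial \cite{Dolph}. Let $\mathsf T_{k-1}$ be the Chebyshev polynomial of degree $k-1$, and let
\[
p(\theta)=e^{i(k+1)\theta/2}\,\mathsf T_{k-1}\Big(\frac{\cos(\theta/2)}{\cos(\delta/2)}\Big).
\]
Its frequencies lie in $\{1,\dots,k\}$, and $|p|\le1$ for $\delta\le|\theta|\le\pi$. Its coefficients sum to $p(0)=\cosh((k-1)\gamma)$, so their $\ell^2$ norm is at least $k^{-1/2}p(0)$. Now \eqref{dual} gives $\kappa(\{1,\dots,k\})\ge k^{-1/2}\cosh((k-1)\gamma)$.

\subsection{The upper bound}

We need a comparison principle and a barrier.

\begin{lemma}\label{lem:compare}
Let $J,B$ be integrable and symmetric decreasing, with $J>0$ and $\int J=1$. Let $X\subset\R$ have finite measure, let $I$ be the centered interval of the same measure, and let $\eta\in\R$. Suppose that $v\ge0$ is continuous with compact support, that $\bar v$ is continuous, integrable and symmetric decreasing, and that
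\[
v\le(J*v+B*\chi_X-\eta)_+,\qquad\bar v\ge J*\bar v+B*\chi_I-\eta .
\]
Then $\max v\le\bar v(0)$.
\end{lemma}

\begin{proof}
Let $Z(\ell)=\int_{-\ell}^\ell(v^\#-\bar v)$ and $2\ell_0=|\{v>0\}|$. Since $Z$ is nonincreasing for $\ell\ge\ell_0$, it attains its maximum at some $\ell\le\ell_0$. Suppose that $Z(\ell)>0$. Choose $A\subset\{v>0\}$ with $|A|=2\ell$ and $\int_Av=\int_{-\ell}^\ell v^\#$. On $A$ the positive part in the hypothesis can be dropped, so \eqref{riesz} gives
\[
\int_{-\ell}^\ell v^\#\le\int_{-\ell}^\ell(J*v^\#+B*\chi_I-\eta).
\]
Subtracting the inequality for $\bar v$, we get $Z(\ell)\le\int(J*\chi_{[-\ell,\ell]})(v^\#-\bar v)$. The function $J*\chi_{[-\ell,\ell]}$ is symmetric decreasing, with maximum $\theta=\int_{-\ell}^\ell J<1$. It therefore equals $\int_0^\theta\chi_{[-r(t),r(t)]}\,dt$ a.e., for suitable radii $r(t)$. Hence $Z(\ell)\le\int_0^\theta Z(r(t))\,dt\le\theta Z(\ell)$, a contradiction. Thus $Z\le0$ everywhere. Divide by $2\ell$ and let $\ell\to0$.
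\end{proof}

Let $\mathsf p_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel, with the convention $\mathsf p_0*w=w$. The next lemma is proved in \S\ref{app:barrier}.

\begin{lemma}\label{lem:barrier}
Let $0<\eta<\pi$ and $a>0$. There is a continuous, compactly supported, symmetric decreasing $w$ with $w(0)=2a\log\cot(\eta/4)$ such that
\[
W(x+iy):=\mathsf p_{|y|}*w(x)-\eta|y|
\]
satisfies $\Delta W\le-2\pi\mu$ in the sense of distributions on $\C$, where $\mu$ is length measure on $[-a,a]$.
\end{lemma}

Put $\eta=\pi-\delta$. Since $\kappa_1$ is nondecreasing, we may assume $k\ge8/\eta$. Let $|T|=k$, let $\epsilon=1/k$, and let $f\in B^2_\delta$ be real-valued with $\|f\|_{T^c}=\epsilon$. It suffices to prove that
\begin{equation}\label{goal}
\sup_\R|f|\lesssim_\delta e^{\gamma k}.
\end{equation}
Indeed, we then have $\|f\|_2^2\le\epsilon^2+k\sup|f|^2\lesssim_\delta k^3e^{2\gamma k}\|f\|_{T^c}^2$.

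\paragraph{Step 1: a rational approximation.} By \eqref{basic},
\[
F(z):=\frac{f(z)}{\sin\pi z}=\sum_{n\in\Z}\frac{(-1)^nf(n)}{\pi(z-n)}.
\]
Let $F_T$ be the part of this sum with $n\in T$. Then $N(z):=F_T(z)\prod_{t\in T}(z-t)$ is a real polynomial of degree less than $k$. Let $X=T+[-\frac12,\frac12]$ and $I=[-k/2,k/2]$, and put
\[
L(z)=\int_X\log|z-s|\,ds,\qquad\phi(z)=\sum_{t\in T}\log|z-t|-L(z).
\]
The function $(1+s^2)^{-1}$ has integral $\pi$ and total variation $2$. Hence, for $|y|\ge1$,
\[
\sum_{n\in\Z}\ \sup_{|s-n|\le1/2}|z-s|^{-2}\le\pi+2 .
\]
For such $z$, the Cauchy--Schwarz inequality gives $|F-F_T|\le\epsilon$, and the error bound for the midpoint rule gives $|\phi|\le(\pi+2)/24<\log2$. Define
\[
U=\log^+(|N|e^{-L})=\log^+(|F_T|e^\phi),\qquad\tilde U=\log^+(|F|e^\phi).
\]
Since $\log^+$ is $1$-Lipschitz,
\begin{equation}\label{close}
|U-\tilde U|\le2\epsilon\qquad\text{for }|y|\ge1 .
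\end{equation}
The function $U$ is continuous on $\C$ and symmetric under conjugation. It has compact support, because $L(z)=k\log|z|+o(1)$ at infinity. Moreover, $U+L=\max\{\log|N|,L\}$ is subharmonic on $\C$. Write $u_j(x)=U(x+ij)$ and $\tilde u_j(x)=\tilde U(x+ij)$ for $j=1,2$.

\paragraph{Step 2: a subsolution.} The Green function of the strip $|y|<2$ with pole at $0$ is $G(z)=\log|\coth(\pi z/8)|$. Let $g(x)=G(x+i)$. Let $\omega$ be the sum of the Poisson kernels of the two sides of the strip, seen from the point $i$. Explicitly,
\[
g(x)=\frac12\log\frac{\sqrt2\cosh(\pi x/4)+1}{\sqrt2\cosh(\pi x/4)-1},\qquad\omega(x)=\frac18\sum_\pm\frac1{\sqrt2\cosh(\pi x/4)\pm1}.
\]
Both are integrable and symmetric decreasing, and $\int\omega=1$. Since $G(z)+\log|z|$ is harmonic in the strip, the function $U(z)-\int_XG(z-s)\,ds$ is subharmonic there. It is bounded and equals $u_2$ on both sides. Therefore
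\begin{equation}\label{strip}
u_1\le\omega*u_2+g*\chi_X .
\end{equation}

Next, $\log|F|+\phi+\eta y$ is subharmonic for $y>0$. It is bounded above for $y\ge1$, by \eqref{basic} and $|\sin\pi z|\ge\sinh\pi y$. So on the line $y=2$ it is at most the Poisson integral of its values on $y=1$. This gives $\tilde u_2\le(\mathsf p_1*\tilde u_1-\eta)_+$. By \eqref{close},
\[
u_2\le v+2\epsilon,\qquad\text{where }v:=(\mathsf p_1*u_1+2\epsilon-\eta)_+ .
\]
The function $v$ is continuous, and it has compact support because $2\epsilon<\eta$. From \eqref{strip},
\begin{equation}\label{u1}
u_1\le\omega*v+2\epsilon+g*\chi_X .
\end{equation}
Put $J=\mathsf p_1*\omega$, $B=\mathsf p_1*g$ and $\eta'=\eta-4\epsilon\ge\eta/2$. Inserting \eqref{u1} into the definition of $v$ yields
\[
v\le(J*v+B*\chi_X-\eta')_+ .
\]

\paragraph{Step 3: a supersolution.} Take $w$ and $W$ from Lemma~\ref{lem:barrier}, with the parameters $\eta'$ and $a=k/2$, and let $\bar v=\mathsf p_2*w$. The function $W(z)-\int_IG(z-s)\,ds$ is bounded and superharmonic in the strip, and it equals $\bar v-2\eta'$ on both sides. On the line $y=1$ we obtain
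\[
\mathsf p_1*w-\eta'\ge\omega*\bar v-2\eta'+g*\chi_I .
\]
Convolving with $\mathsf p_1$ gives $\bar v\ge J*\bar v+B*\chi_I-\eta'$.

\paragraph{Step 4: conclusion.} Lemma~\ref{lem:compare} gives
\[
\max v\le\bar v(0)\le w(0)=k\log\cot\frac{\eta-4/k}{4}=\gamma k+O_\delta(1).
\]
By \eqref{u1} and \eqref{close}, $\tilde u_1\le\gamma k+O_\delta(1)$. Since $\phi$ and $\sin\pi z$ are bounded on the lines $y=\pm1$, and $f$ is real on $\R$, it follows that $|f(x\pm i)|\lesssim_\delta e^{\gamma k}$. The function $f$ is bounded in the strip $|y|\le1$, so the maximum principle gives \eqref{goal}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{sec:pf2}

\subsection{The upper bound}

We show by induction on $d$ that $|T|<(m+1)^d$ implies $\kappa(T)\le\kappa_1(m)^d$. This gives \eqref{allupper} with $m=\lfloor k^{1/d}\rfloor$. The case $d=1$ is the definition. For $d>1$, let $T'$ be the set of $\vec n'\in\Z^{d-1}$ for which the line $\Z\times\{\vec n'\}$ contains more than $m$ nodes of $T$. Then $|T'|<(m+1)^{d-1}$. Apply the induction hypothesis on each hyperplane $n_1=\text{const}$, and then the definition of $\kappa_1(m)$ on each line with $\vec n'\notin T'$:
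\[
\|f\|_2^2\le\kappa_1(m)^{2(d-1)}\sum_{\vec n'\notin T'}\sum_{n_1\in\Z}|f(n_1,\vec n')|^2\le\kappa_1(m)^{2d}\|f\|_{T^c}^2 .
\]

For the last assertion of the theorem we need Nazarov's bound $\log\kappa_1(m)\lesssim\delta m$ for $\delta\le\pi/2$. It also follows from Theorem~\ref{thm:one}. At bandwidth $\pi/2$, that theorem bounds the cost of $j\ge0$ missing nodes by $e^{Cj}$, with $C$ absolute. Let $q=\lfloor\pi/(2\delta)\rfloor\ge\pi/(4\delta)$. For $f\in B^2_\delta$ and $0\le r<q$, the function $f(q\,\cdot+r)$ lies in $B^2_{\pi/2}$ and has squared norm $\|f\|_2^2/q$. Suppose $|T|\le m$, and let $m_r$ nodes of $T$ lie in $q\Z+r$. By convexity,
\[
\|f\|_{T^c}^2\ge\frac1q\sum_re^{-2Cm_r}\|f\|_2^2\ge e^{-2Cm/q}\|f\|_2^2 .
\]
Thus $\log\kappa_1(m)\lesssim\delta m$, and \eqref{allupper} gives $\log\kappa_d(k)\lesssim\delta dk^{1/d}$.

\subsection{The lower bound}

Let $P\in\cP$ and $0<\alpha<1$, with $H_\alpha(P)<\infty$. The product law $\mathbf P=P^{\otimes d}$ is the energy distribution of a unit vector of $B^2_{\delta,d}$. Let $T$ consist of its $k$ most probable nodes, and let $S=\sum\mathbf P^\alpha=e^{d(1-\alpha)H_\alpha(P)}$. Off $T$ we have $\mathbf P^\alpha\le S/k$. As in Stechkin's lemma, this gives $\mathbf P(T^c)\le S\,(S/k)^{(1-\alpha)/\alpha}$. Since $\kappa(T)^2\ge1/\mathbf P(T^c)$, optimizing over $P$ and $\alpha$ yields
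\begin{equation}\label{tensor}
\log\kappa_d(k)\ge d\,\cE\Big(\frac{\log k}{d}\Big)\qquad\text{for all }d,k\ge1 .
\end{equation}

For an integer $m\ge2$, take $f(x)=\sinc^m(\delta x/(\pi m))\in B^2_\delta$. Then $\sum_n|f(n)|^{2/m}=\pi m/\delta$. Also $\|f\|_2^2\ge\pi/\delta$, by \eqref{basic} and $f(0)=1$. Normalizing $f$, we find
\begin{equation}\label{renyi}
\cH(1/m)\le\log\frac\pi\delta+\frac m{m-1}\log m .
\end{equation}
With $\alpha=1/m$, \eqref{tensor} now gives $\log\kappa_d(k)\ge\frac d2\big(m\log(\lambda/m)-\log\lambda\big)$. The choice $m=\lfloor\lambda/e\rfloor$ proves the first inequality in \eqref{alllower}. The second holds because $(1+\log\lambda)/\lambda\le1/e-1/13$ for $\lambda\ge12$. \qed

\section{Proof of Theorem~\ref{thm:high}}\label{sec:pf3}

\subsection{Preparations in dimension one}

Every $P\in\cP$ has infinite support, since $\kappa(T)<\infty$ for finite $T$. Let $P^\downarrow(1)\ge P^\downarrow(2)\ge\cdots$ list its positive entries, and note that $P^\downarrow(i)\le1/i$. The next two lemmas are proved in \S\ref{app:compact} and \S\ref{app:cont}.

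\begin{lemma}\label{lem:compact}
Every sequence $P_j\in\cP$ has a subsequence along which $P_j^\downarrow$ converges pointwise to some $p$ with $\sum p_i\le1$. If $\sum p_i=1$, then all $p_i$ are positive and $H_\alpha(p)\ge\cH(\alpha)$ for $0<\alpha\le1$.
\end{lemma}

\begin{lemma}\label{lem:cont}
We have $\inf_{0<\alpha<1}\cH(\alpha)=\cH$.
\end{lemma}

By \eqref{renyi}, $\cH(\alpha)$ is bounded for $\frac12\le\alpha<1$. Letting $\alpha\to1$ shows that $\cE\ge0$. The function $\cE$ is convex and nondecreasing, and it is finite by \eqref{tensor} with $d=1$ and Theorem~\ref{thm:one}. So it is continuous. By Lemma~\ref{lem:cont}, $\cE(R)>0$ exactly when $R>\cH$.

The main step replaces Shannon entropy by an entropy of order slightly above one, uniformly over $\cP$.

\begin{lemma}\label{lem:tilt}
Let $R,\epsilon>0$.
\begin{itemize}
\item[(i)] If $R<\cH$, there is $s>0$ such that $H_{1+s}(P)\ge R$ for all $P\in\cP$.
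\item[(ii)] There is $s>0$ such that every $P\in\cP$ admits a probability vector $Q$ with
\[
H_{1+s}(Q)\ge R-\epsilon\qquad\text{and}\qquad D(Q\|P)\le2\cE(R)+\epsilon .
\]
\end{itemize}
Both statements extend, with the same $s$, to countable mixtures of members of $\cP$.
\end{lemma}

\begin{proof}
Suppose that the statement in question fails for $s=1/j$ and $P=P_j$, for every $j$. Pass to a subsequence and a limit $p$ as in Lemma~\ref{lem:compact}. For fixed $s>0$, dominated convergence gives $\sum P_j^{1+s}\to\sum p_i^{1+s}$. Since the entropies are monotone in their order,
\[
\liminf_jH_{1+1/j}(P_j)\ge\lim_{s\downarrow0}\Big(-\frac1s\log\sum p_i^{1+s}\Big).
\]
The right side is $+\infty$ if $\sum p_i<1$, and it is $H_1(p)\ge\cH$ otherwise. This proves (i). It also gives a contradiction in (ii) when $\sum p_i<1$, by taking $Q=P_j$.

Now let $\sum p_i=1$. We claim that some finitely supported $Q$ satisfies $H_1(Q)>R-\epsilon$ and $D(Q\|p)<2\cE(R)+\epsilon$. If not, the convex set
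\[
\{(r,t):r\le H_1(Q)\text{ and }t\ge D(Q\|p)\text{ for some finitely supported }Q\}
\]
misses the open quadrant $\{r>R-\epsilon,\ t<2\cE(R)+\epsilon\}$. A separating line gives $\alpha\in[0,1]$ such that, for all finitely supported $Q$,
\[
(1-\alpha)H_1(Q)-\alpha D(Q\|p)\le(1-\alpha)R-2\alpha\cE(R)-\epsilon .
\]
If $Q$ is proportional to $p_i^\alpha$ on $\{1,\dots,n\}$, the left side equals $\log\sum_{i\le n}p_i^\alpha$. Hence
\[
\log\sum_ip_i^\alpha\le(1-\alpha)R-2\alpha\cE(R)-\epsilon .
\]
For $\alpha=0$ the left side is infinite. For $\alpha=1$ it is zero, while the right side is negative. For $0<\alpha<1$ it is at least $(1-\alpha)\cH(\alpha)$, contradicting the definition of $\cE$. This proves the claim.

For this $Q$ we have $H_{1+1/j}(Q)\to H_1(Q)$ and $D(Q\|P_j^\downarrow)\to D(Q\|p)$. So for large $j$ a rearrangement of $Q$ serves for $P_j$, which is a contradiction.

For a mixture of several $P$, take the same mixture of the corresponding $Q$, with $Q=P$ in case (i). The bounds persist because $\sum Q^{1+s}$ is convex and $D$ is jointly convex.
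\end{proof}

\subsection{Passage to high dimensions}

Let $f\in B^2_{\delta,d}$ have norm one, let $\mathbf P=|f|^2$ on $\Z^d$, and let $|T|\le e^{Rd}$. Under $\mathbf P$, the law of $n_j$ given all the other coordinates belongs to $\cP$. So its law given $n_1,\dots,n_{j-1}$ is a countable mixture of members of $\cP$.

We use the following observation. Suppose that all successive conditional laws of a law $\mathbf Q$ on $\Z^d$ have $H_{1+s}\ge R+\epsilon$. Summing over $n_d,\dots,n_1$ in turn gives $\sum\mathbf Q^{1+s}\le e^{-sd(R+\epsilon)}$. By H\"older's inequality,
\begin{equation}\label{small}
\mathbf Q(T)\le\Big(|T|^s\sum\mathbf Q^{1+s}\Big)^{1/(1+s)}\le e^{-s\epsilon d/(1+s)}.
\end{equation}

\paragraph{Proof of (a).} Choose $\epsilon>0$ with $R+\epsilon<\cH$. By Lemma~\ref{lem:tilt}(i), \eqref{small} applies to $\mathbf Q=\mathbf P$, with $s$ independent of $d$, $f$ and $T$. Hence $\kappa_d(k_d)^{-2}\ge1-e^{-s\epsilon d/(1+s)}$.

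\paragraph{Proof of (b).} The lower bound follows from \eqref{tensor} and the continuity of $\cE$. For the upper bound, apply Lemma~\ref{lem:tilt}(ii), with $R+2\epsilon$ in place of $R$, to each successive conditional law of $\mathbf P$. Let $\mathbf Q$ be the law that has the resulting vectors as its conditional laws. It only visits histories of positive $\mathbf P$-probability, so it is well defined, and it satisfies \eqref{small}. The chain rule and data processing give
\[
d\,\big(2\cE(R+2\epsilon)+\epsilon\big)\ge D(\mathbf Q\|\mathbf P)\ge\mathbf Q(T^c)\log\frac1{\mathbf P(T^c)}-\log2 .
\]
Taking the supremum over $f$ and $T$, we obtain
\[
2\log\kappa_d(k_d)\le\frac{d\,(2\cE(R+2\epsilon)+\epsilon)+\log2}{1-e^{-s\epsilon d/(1+s)}}.
\]
Divide by $2d$, let $d\to\infty$, and then let $\epsilon\to0$.

\paragraph{Proof of (c).} Let $f\in B^2_\delta$ have norm one, with $\delta\le\pi/2$. Then $f^2\in B^2_\pi$, so $\sum|f(n)|^4=\|f\|_4^4$. Beckner's sharp Hausdorff--Young inequality \cite{Beckner} reads $\|f\|_4^4\le\frac4{3\sqrt3}\|\hat f(2\pi\,\cdot)\|_{4/3}^4$. The function $\hat f(2\pi\,\cdot)$ has $L^2$ norm one and lives on an interval of length $\delta/\pi$. By H\"older's inequality, $\sum|f(n)|^4\le\frac4{3\sqrt3}\cdot\frac\delta\pi$. Since $H_1\ge H_2$, the lower bound follows.

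For the upper bound, take the unit vector $f$ with $\hat f(w)$ proportional to $\cos(\pi w/(2\delta))$ on $[-\delta,\delta]$. The density $|f|^2$ has variance $(\pi/(2\delta))^2$. The average over $t\in[0,1]$ of the Shannon entropy of $(|f(n+t)|^2)_n\in\cP$ is the differential entropy of $|f|^2$. This is at most $\log(\sqrt{2\pi e}\cdot\pi/(2\delta))$, the entropy of a Gaussian with the same variance. \qed

\section{Proof of Theorem~\ref{thm:filter}}\label{sec:pf4}

\paragraph{Proof of (a).} Let $\delta'=\pi/2+1<\pi$. Let $\mathcal A:\ell^2(T^c)\to B^2_{\delta',d}$ be least squares reconstruction at bandwidth $\delta'$, and let $K_0(\vec x,\vec n)$ be its kernel. By Theorem~\ref{thm:one} and \eqref{allupper}, $\log\|\mathcal A\|\lesssim d|T|^{1/d}\le cM$. So for small $c$ we have $\|\mathcal A\|\le e^{M/12}$. Since $|T|\ge1$, we also have $M\ge1/c\ge6$.

For $\vec\xi\in\R^d$, let $\mathcal A_{\vec\xi}$ have kernel $e^{i\vec\xi\cdot(\vec x-\vec n)}K_0(\vec x,\vec n)$. It has the same norm as $\mathcal A$. If $|\vec\xi|_\infty\le1$, it recovers every $f\in B^2_{\delta,d}$ from its samples on $T^c$, because $e^{-i\vec\xi\cdot\vec x}f\in B^2_{\delta',d}$.

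Let $m=\lfloor M/6\rfloor$, and let the coordinates of $\vec\xi$ be independent, with density proportional to $(\sin(3\xi)/(3\xi))^{2m}$. Their characteristic function $\varphi$ vanishes outside $[-M,M]$. By \eqref{basic} at bandwidth $3m$, the normalizing integral is at least $\pi/(3m)$. Therefore
\[
\mathbb P(|\xi_1|>1)\le\frac{3m}\pi\cdot\frac{2\cdot9^{-m}}{2m-1}\le18e^{-M/3}.
\]
The average $\mathcal R=\mathbb E\mathcal A_{\vec\xi}$ has kernel $K_0(\vec x,\vec n)\prod_j\varphi(x_j-n_j)$, which has the required support. For $M$-accurate labels,
\[
\|\mathcal Ry-f\|_2\le\Big(18de^{-M/3}(1+\|\mathcal A\|)+e^{-M/3}\|\mathcal A\|\Big)\|f\|_2\le37de^{-M/4}\|f\|_2 .
\]

\paragraph{Proof of (b).} Let $k=\lceil(12+26M/d)\pi/\delta\rceil^d$. By \eqref{alllower}, $\kappa_d(k)\ge e^M$. So there are $T$ with $|T|\le k$ and a real-valued $f\ne0$ with $\|f\|_{T^c}\le e^{-M/3}\|f\|_2$. The zero labels are $M$-accurate for both $f$ and $-f$. One of these two functions is at distance at least $\|f\|_2$ from $\mathcal R0$. \qed

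\section{Discussion}\label{sec:disc}

Oversampling does protect the sampling theorem of \cite{NWX} against missing nodes, and the worst-case cost of $k$ missing nodes is $\exp(\Theta(\delta dk^{1/d}))$ once $k\ge(12\pi/\delta)^d$. We have found the exponent exactly in dimension one and in the limit of high dimensions. Three questions remain open. For fixed $d\ge2$, we have not closed the constant gap in \eqref{gap}. In dimension one, we have shown that consecutive nodes are extremal up to a factor $O_\delta(k^2)$, but not that they are exactly extremal. Finally, we do not know a closed form for the threshold $\cH$.

\appendix
\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Let $c=\cot(\eta/2)$ and $b=a/\sin(\eta/2)=a\sqrt{1+c^2}$. On the upper half-plane, define
\[
s(z)=\sqrt{b^2-z^2}\quad\text{(principal branch)},\qquad m(z)=\frac{cz-s(z)}{cz+s(z)}.
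\]
There $(s/z)^2=b^2/z^2-1$ is never a nonnegative real number, and $s/z=-i+O(|z|^{-2})$ at infinity. So $\operatorname{Im}(s/z)<0$, and hence $\operatorname{Im}m>0$. Take $\log m$ with $0<\arg m<\pi$. Since $(c+i)/(c-i)=e^{i\eta}$,
\begin{equation}\label{infty}
\log m(z)=i\eta+O(|z|^{-2}).
\end{equation}
The function $\log m$ extends continuously to $\R$, except for logarithmic singularities at $\pm a$. On $\R$ we have $m<0$ for $|x|<a$, $m>0$ for $a<|x|<b$, and $|m|=1$ for $|x|\ge b$.

Let $\Psi$ be the primitive of $\log m$ with $\Psi(b)=0$. It is continuous on the closed half-plane. Put $w=\operatorname{Re}\Psi$ on $\R$. Then $w'=\log|m|$ is odd, negative on $(0,b)$ and zero beyond $b$. So $w$ is symmetric decreasing and supported in $[-b,b]$. We claim that on $[0,b]$
\[
w(x)=x\log|m(x)|+a\log\Big|\frac{s(x)+ca}{s(x)-ca}\Big| .
\]
The right side vanishes at $b$, and it is continuous at $a$ because the singularities cancel. Its derivative is $\log|m|$, because
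\[
(\log|m|)'=\frac{2ca^2}{s\,(x^2-a^2)},\qquad\Big(\log\Big|\frac{s+ca}{s-ca}\Big|\Big)'=-\frac{2cax}{s\,(x^2-a^2)} .
\]
This proves the claim. In particular, $w(0)=a\log\frac{1+\cos(\eta/2)}{1-\cos(\eta/2)}=2a\log\cot(\eta/4)$.

By \eqref{infty}, the harmonic function $\operatorname{Re}\Psi+\eta y$ is bounded, so it equals $\mathsf p_y*w$. Thus $W$ is the even extension of $\operatorname{Re}\Psi$ across $\R$. Its Laplacian is the measure on $\R$ with density $2\partial_yW(x+i0)=-2\arg m(x)$. This density equals $-2\pi$ on $(-a,a)$ and is nonpositive elsewhere. \qed

\subsection{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

This is an elementary case of concentration compactness. Write $P_j=|f_j|^2$, and let $n_{j,i}$ be the position of the $i$th largest entry. By a diagonal argument, we may assume the following for all $i,i'$:
\begin{itemize}
\item $P_j^\downarrow(i)$ converges to some $p_i$;
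\item $f_j(\cdot+n_{j,i})$ converges weakly, and hence pointwise, to some $g_i\in B^2_\delta$;
\item $n_{j,i'}-n_{j,i}$ is either eventually constant or tends to infinity in modulus.
\end{itemize}
Fatou's lemma gives $\sum p_i\le1$. The first alternative in the last item defines an equivalence relation on $\{i:p_i>0\}$.

Fix a class $\mathcal C$ and $i\in\mathcal C$. The map $i'\mapsto\lim_j(n_{j,i'}-n_{j,i})$ is injective on $\mathcal C$, and $|g_i|^2$ takes the value $p_{i'}$ at the image of $i'$. Its range is all of $\{n\in\Z:g_i(n)\ne0\}$. Indeed, if $g_i(n)\ne0$, then the entry of $P_j$ at $n+n_{j,i}$ has bounded rank for large $j$, since $P_j^\downarrow(r)\le1/r$. Some rank $i'$ therefore occurs infinitely often, and this $i'$ lies in $\mathcal C$ and is sent to $n$.

So the restriction of $p$ to $\mathcal C$ is a rearrangement of $w_{\mathcal C}P_{\mathcal C}$, where $P_{\mathcal C}\in\cP$ and $w_{\mathcal C}>0$. Suppose that $\sum p_i=\sum w_{\mathcal C}=1$. Each $P_{\mathcal C}$ has infinite support and $p$ is nonincreasing, so all $p_i$ are positive. For $\alpha<1$,
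\[
\sum_ip_i^\alpha=\sum_{\mathcal C}w_{\mathcal C}^\alpha\sum P_{\mathcal C}^\alpha\ge e^{(1-\alpha)\cH(\alpha)} .
\]
Likewise, $H_1(p)\ge\sum w_{\mathcal C}H_1(P_{\mathcal C})\ge\cH$. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

Monotonicity gives $\cH(\alpha)\ge\cH$ for $\alpha<1$. For the converse, let $P=|f|^2\in\cP$ have finite Shannon entropy. For $\frac12\le t<1$, put
\[
f_t(x)=f(tx)\sinc\big((1-t)\delta x/\pi\big)\in B^2_\delta,\qquad P_t=|f_t|^2/\|f_t\|_2^2 .
\]
By the Cauchy--Schwarz inequality, the samples of $f_t$ are absolutely summable. Thus $H_{1/2}(P_t)<\infty$, and so $\inf_{\alpha<1}\cH(\alpha)\le H_1(P_t)$. It remains to show that $H_1(P_t)\to H_1(P)$ as $t\to1$.

Since $\delta<\pi$, there is a Schwartz function $\psi$ with $f(x)=\sum f(n)\psi(x-n)$. Let $\nu$ be the probability vector proportional to $(1+n^2)^{-1}$. The Cauchy--Schwarz inequality gives
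\[
|f_t(n)|^2\le|f(tn)|^2\lesssim_\delta(P*\nu)(\lfloor tn\rfloor).
\]
Here $H_1(P*\nu)\le H_1(P)+H_1(\nu)<\infty$. The map $n\mapsto\lfloor tn\rfloor$ is at most two-to-one, and $|\lfloor tn\rfloor|\ge|n|/2-1$. As $u\log(1/u)$ increases near $0$, the tails of $\sum|f_t(n)|^2$ and of $\sum|f_t(n)|^2\log|f_t(n)|^{-2}$ are small uniformly in $t$. Since $f_t\to f$ pointwise, we conclude that $\|f_t\|_2\to1$ and $H_1(P_t)\to H_1(P)$. \qed

\begin{thebibliography}{99}\small
\bibitem{Baernstein} A. Baernstein II, Integral means, univalent functions and circular symmetrization, \emph{Acta Math.} 133 (1974).
\bibitem{BG} R. F. Bass and K. Gr\"ochenig, Random sampling of bandlimited functions, \emph{Israel J. Math.} 177 (2010).
\bibitem{BaGo} D. Batenkov and G. Goldman, Single-exponential bounds for the smallest singular value of Vandermonde matrices in the sub-Rayleigh regime, \emph{Appl. Comput. Harmon. Anal.} 55 (2021).
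\bibitem{Beckner} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{BDP} P. Brianzi and V. Del Prete, Stability of the recovery of missing samples in derivative oversampling, arXiv:1009.2028.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{DN} L. Demanet and N. Nguyen, The recoverability limit for superresolution via sparsity, arXiv:1502.01385.
\bibitem{Dolph} C. L. Dolph, A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level, \emph{Proc. IRE} 34 (1946).
\bibitem{DS} D. L. Donoho and P. B. Stark, Uncertainty principles and signal recovery, \emph{SIAM J. Appl. Math.} 49 (1989).
\bibitem{Ferreira} P. J. S. G. Ferreira, The stability of a procedure for the recovery of lost samples in band-limited signals, \emph{Signal Process.} 40 (1994).
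\bibitem{HZ} W. Huang and H. Zhang, Sharp rates for optimal recovery of bandlimited functions from localized oversampling, arXiv:2611.11461.
\bibitem{Jaming} P. Jaming, Nazarov's uncertainty principles in higher dimension, \emph{J. Approx. Theory} 149 (2007).
\bibitem{KPT} M. Kircheis, D. Potts and M. Tasche, Some remarks on regularized Shannon sampling formulas, arXiv:2407.16401.
\bibitem{LL} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.
\bibitem{Marks} R. J. Marks II, Restoring lost samples from an oversampled band-limited signal, \emph{IEEE Trans. Acoust. Speech Signal Process.} 31 (1983).
\bibitem{Marton} K. Marton, Error exponent for source coding with a fidelity criterion, \emph{IEEE Trans. Inform. Theory} 20 (1974).
\bibitem{Nazarov} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{Algebra i Analiz} 5 (1993).
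\bibitem{NWX} A. M. Neuman, R. Wang and Y. Xie, Theoretical guarantees for the advantage of GNNs over NNs in generalizing bandlimited functions on Euclidean cubes, arXiv:2206.05904.
\bibitem{PS} Y. Polyanskiy and A. Samorodnitsky, Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube, \emph{J. Funct. Anal.} 277 (2019).
\bibitem{Rakhmanov} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, \emph{Sb. Math.} 187 (1996).
\bibitem{Slepian} D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, \emph{Bell System Tech. J.} 57 (1978).
\bibitem{TY} S. Tikhonov and P. Yuditskii, Sharp Remez inequality, \emph{Constr. Approx.} 52 (2020).
\bibitem{VV} J. L. V\'azquez and B. Volzone, Symmetrization for linear and nonlinear fractional parabolic equations of porous medium type, \emph{J. Math. Pures Appl.} 101 (2014).
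\end{thebibliography}

\end{document}
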